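\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tPA}{\widetilde{PA}}
\DeclareMathOperator{\tr}{tr}

\title{Causal invariance with latent variables by orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The observed causal parents of a linear Gaussian target can be recognized from regression residuals: almost surely, only the causal regression has a residual covariance equal to that of the structural error. This criterion is due to Borriero, Lupparelli, Marchetti and Vinciotti, who derive it from likelihood identities. We obtain it from one application of Pythagoras' theorem, which places every exception in the zero set of an explicit nonzero polynomial of degree at most two. The argument covers multivariate targets, with or without hidden confounders, and uses only second moments.
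\end{abstract}

\section{Introduction}

A structural causal model expresses each variable as a function of its parents in a directed acyclic graph (DAG) and of an error term \citep{pearl}. The equation of a target $Y$ is unaffected by interventions elsewhere in the system, and \citet{icp} turned this stability into a method for finding the parents of $Y$ among the predictors $X$. If some parents are latent, the observed variables are described by a mixed graph \citep{richardson}. For a linear Gaussian target, \citet[Theorems 1 and 2]{blmv} characterize the parents in that graph: among the solutions of the population score equations, the causal one is almost surely the only one whose residual covariance is the error covariance.

Their proof adapts that of \citet[Theorem 3]{pvw} for generalized linear models, and we know of no other. It vectorizes the log-likelihood, differentiates it twice, passes from the marginal residual covariance to the conditional one, invokes Bartlett's identities to infer conditional normality, and ends with a dimension count. Null sets are discarded twice, once among distributions of the predictors and once among coefficient matrices. In related work, residual variances have been used to identify DAGs with equal error variances \citep{pb,cdw} and to compare environments \citep{ghassami}.

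In this paper we replace the likelihood argument by a single identity for the mean squared residual. The identity shows that a regression containing all the parents can never give a false match, and that one omitting a parent can do so only at a zero of a nonzero polynomial. This proves the criterion for both kinds of null set at once. The tools are classical: least squares as a projection, and the polynomial argument familiar from the genericity of faithfulness \citep{sgs}. The reduction of the confounded case to the unconfounded one is taken from \citet{blmv}. Sections \ref{sec:without} and \ref{sec:with} state the two theorems, and Section \ref{sec:ex} shows that exceptions do occur. Complete proofs are in the Appendix.

\section{Preliminaries}

\subsection{Linear model for the observed variables}

Let $X\in\R^p$ be the observed predictors and $Y\in\R^m$ the target. After the latent variables are marginalized, the equation of the target is
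\begin{equation}\label{model}
Y=B_{PA}^TX+\varepsilon_Y .
\end{equation}
The support of column $j$ of $B_{PA}\in\R^{p\times m}$ is the set $\tPA_j$ of observed parents of $Y_j$, and $\tPA=\bigcup_j\tPA_j$. The predictors may include descendants of $Y$, and their own equations need not be linear. We write
\[
M=\E[XX^T],\qquad C=\E[X\varepsilon_Y^T],\qquad \Sigma=\E[\varepsilon_Y\varepsilon_Y^T].
\]
These moments are finite and $M$ is nonsingular, as is tacit whenever regression coefficients are to be identified: no criterion can separate a parent from an exact copy of it. The singular case is treated after the proof of Theorem \ref{thm1}.

A \emph{candidate} consists of sets $S_1,\dots,S_m\subseteq\{1,\dots,p\}$, with union $S$, and a matrix $B\in\R^{p\times m}$ whose column $j$ has support $S_j$. Its residual is $R=Y-B^TX$. Note that $B=B_{PA}$ already implies $S_j=\tPA_j$ for all $j$.

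\subsection{Almost sure identification}

The words ``almost surely'' in the criterion must refer to the choice of the model, because the criterion is false for certain models (Section \ref{sec:ex}). \citet{blmv} do not define them formally. The following definition demands both of the senses that occur in their proof.

\begin{definition}\label{def}
Fix $M$ and one of the two matrices $B_{PA}$ and $C$, and let the other range over a linear subspace $\mathcal L$ of $\R^{p\times m}$. A property of model \eqref{model} holds \emph{almost surely} if, for every such choice, the points of $\mathcal L$ at which it fails for some model lie in a Lebesgue null subset of $\mathcal L$.
\end{definition}

When $B_{PA}$ varies, this says that for \emph{every} law of $(X,\varepsilon_Y)$ the property holds for almost all causal coefficients. When $C$ varies, it says that for \emph{every} causal coefficient matrix the property holds for almost all laws. Here laws are measured through their second moments, which are all that the criterion involves. Allowing any subspace ensures that the exceptions remain null after imposing the zeros that the graph prescribes in $B_{PA}$, or those that independence prescribes in $C$.

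We use one standard fact about null sets: a real polynomial on $\R^d$ that is not identically zero vanishes only on a set of Lebesgue measure zero \citep{okamoto}.

\section{Gaussian targets without hidden confounders}\label{sec:without}

In the absence of confounding the error is independent of the observed parents, so $B_{PA}$ solves the score equations for $S=\tPA$. The first theorem singles it out among the solutions for all sets $S$.

\begin{theorem}[{\citealp[Theorem 1]{blmv}}]\label{thm1}
In model \eqref{model}, let $\varepsilon_Y\sim N(0,\Sigma)$ be independent of $X_{\tPA}$. Almost surely, every candidate that solves the score equations
\begin{equation}\label{score}
\E[RX_S^T]=0
\end{equation}
satisfies
\begin{equation}\label{criterion}
S=\tPA\ \text{ and }\ B=B_{PA}\quad\Longleftrightarrow\quad \E[RR^T]=\Sigma .
\end{equation}
The same holds for any square integrable $\varepsilon_Y$, without normality or independence.
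\end{theorem}

The last sentence is an addition that the proof gives at no cost. Intuitively, a regression loses accuracy by omitting part of the causal signal and gains accuracy by predicting part of the error. A false match requires the two effects to cancel exactly. If $S\supseteq\tPA$ nothing is omitted, and \eqref{criterion} holds with no exceptions.

\section{Gaussian targets with hidden confounders}\label{sec:with}

Let $H\in\R^q$ collect the latent parents of $Y$, and suppose that
\begin{equation}\label{latent}
Y=\Lambda^TX+\Gamma^TH+\delta_Y,\qquad H=\Phi^TX+\delta_H ,
\end{equation}
where $\delta_Y\sim N(0,\Omega)$ is independent of the square integrable vector $\delta_H$. Confounding arises because $\delta_H$ may be correlated with the observed parents. With $\Psi=\E[\delta_H\delta_H^T]$, substitution gives \eqref{model} with
\[
B_{PA}=\Lambda+\Phi\Gamma,\qquad \varepsilon_Y=\Gamma^T\delta_H+\delta_Y,\qquad \Sigma=\Gamma^T\Psi\Gamma+\Omega .
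\]
As before, $\tPA$ is read from the support of $B_{PA}$. It is the parent set in the mixed graph unless path coefficients cancel, which happens only for a null set of $(\Lambda,\Phi)$. Removing the latent error from the target leaves
\begin{equation}\label{corrected}
Y-\Gamma^T\delta_H=B_{PA}^TX+\delta_Y .
\end{equation}
In this section Definition \ref{def} is applied to \eqref{corrected}, so that $C=\E[X\delta_Y^T]$. The matrix $\Gamma$ and the confounding moments $\E[X\delta_H^T]$ are arbitrary.

\begin{theorem}[{\citealp[Theorem 2]{blmv}}]\label{thm2}
In model \eqref{latent}, almost surely, the equivalence \eqref{criterion} holds for every candidate that solves
\begin{equation}\label{score2}
\E[RX_S^T]=\Gamma^T\E[\delta_HX_S^T],\qquad \E[R\,\delta_H^T]=\Gamma^T\Psi .
\end{equation}
\end{theorem}

When the entire system is linear, it is also customary to measure exceptions in terms of the edge coefficients of the DAG, so that $M$ and $C$ move together. The same identity covers this third sense. The result is a supplement and is not used for the two theorems.

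\begin{proposition}\label{prop}
Let \eqref{latent} be part of a linear structural causal model on a fixed DAG, whose errors are independent and centred, with fixed positive variances. Fix $\Lambda,\Gamma,\Phi$, and let $\theta$ collect the coefficients of the edges pointing into $X$. For Lebesgue almost every $\theta$, the equivalence \eqref{criterion} holds for every candidate that solves \eqref{score} or \eqref{score2}.
\end{proposition}

\section{Illustration on three variables}\label{sec:ex}

Let $X_1,\varepsilon_Y,\eta$ be independent standard normal variables, let $b\ne0$, and consider the DAG $X_1\to Y\to X_2$ with
\[
Y=bX_1+\varepsilon_Y,\qquad X_2=Y+\sqrt2\,\eta .
\]
Here $\Sigma=1$, and \eqref{score} has the following solutions.
\begin{center}
\begin{tabular}{ccc}
\toprule
$S$ & $B^T$ & $\E[R^2]-\Sigma$\\
\midrule
$\emptyset$ & $(0,\,0)$ & $b^2$\\
$\{1\}$ & $(b,\,0)$ & $0$\\
$\{2\}$ & $\bigl(0,\,(b^2+1)/(b^2+3)\bigr)$ & $(b^2-1)/(b^2+3)$\\
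$\{1,2\}$ & $(2b/3,\,1/3)$ & $-1/3$\\
\bottomrule
\end{tabular}
\end{center}
The criterion identifies the parent unless $b=\pm1$. At those two values the child passes as well, and even the conditional law $Y\mid X_2\sim N(X_2/2,\,1)$ has the form of a causal equation with the correct error. Thus Theorem \ref{thm1} is false without an exceptional set, and so is Theorem \ref{thm2}, on taking $\Gamma=0$ and an independent $\delta_H$.

Nor can one, in general, freeze nonlinear equations for the descendants and vary only $B_{PA}$. Take $X_1$ uniform on $\{-1,1\}$ instead, and let $X_2=X_1Y^2+\sqrt6\,\eta$. Since $X_1Y\sim N(b,1)$, we have $\E[X_2Y]=b(b^2+3)$ and $\E[X_2^2]=(b^2+3)^2$. Regression on $X_2$ then gives $\E[R^2]=(b^2+1)-b^2=\Sigma$ for every $b$. In this family $M$ and $C$ change with $b$ in just the way needed to stay in the exceptional set.

\section{Conclusion}

The residual covariance criterion of \citet{blmv} is a property of orthogonal projections. It needs neither a likelihood nor a conditional distribution, and the trace of the residual covariance already suffices. Our results concern population moments. The explicit polynomial \eqref{poly} below could be a starting point for studying how tests lose power near the exceptional models.

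\appendix
\section*{Appendix}
\section{Proofs of the results in Sections \ref{sec:without} and \ref{sec:with}}

\subsection*{Proof of Theorem \ref{thm1}}
\begin{proof}
Write $\varepsilon=\varepsilon_Y$, assumed only square integrable. If $B=B_{PA}$, then $R=\varepsilon$ and $\E[RR^T]=\Sigma$. For the converse we may fix $S$, since there are finitely many such sets.

Give random vectors in $\R^m$ the inner product $\langle U,W\rangle=\E[U^TW]$. Let $\Pi U=\E[UX_S^T]M_{SS}^{-1}X_S$ be the orthogonal projection onto the linear functions of $X_S$, with $\Pi=0$ if $S=\emptyset$. Let $V=(I-\Pi)(B_{PA}^TX)$ be the omitted signal. The score equations say that $B^TX=\Pi Y$, so $R+\Pi\varepsilon=V+\varepsilon$. As $R$ is orthogonal to $\Pi\varepsilon$, Pythagoras' theorem gives
\begin{equation}\label{key}
Q_S:=\|R\|^2-\|\varepsilon\|^2=\|V\|^2+2\langle V,\varepsilon\rangle-\|\Pi\varepsilon\|^2 .
\end{equation}
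If $\E[RR^T]=\Sigma$, then $Q_S=0$ by taking traces. If also $V=0$, then \eqref{key} forces $\Pi\varepsilon=0$, hence $R=\varepsilon$ and $B^TX=B_{PA}^TX$. Since $M$ is nonsingular, $B=B_{PA}$ and $S=\tPA$. Therefore \emph{the converse can fail only where $Q_S=0$ and $\|V\|>0$.}

Now $V=B_{PA}^TLX$, where $L$ is the matrix of the map $x\mapsto x-M_{\cdot S}M_{SS}^{-1}x_S$ and depends only on $M$ and $S$. With $C_S=\E[X_S\varepsilon^T]$, identity \eqref{key} reads, term by term,
\begin{equation}\label{poly}
Q_S=\tr(B_{PA}^TLML^TB_{PA})+2\tr(B_{PA}^TLC)-\tr(C_S^TM_{SS}^{-1}C_S).
\end{equation}
This is a polynomial on the subspace $\mathcal L$ of Definition \ref{def}. The first term, $\|V\|^2$, is its part of degree two when $B_{PA}$ varies, and its constant term when $C$ varies. If the converse fails anywhere on $\mathcal L$, that term is positive there, so $Q_S$ is not the zero polynomial. Its zero set, which contains every failure, is then null.
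\end{proof}

If $M$ is singular, read $M_{SS}^{-1}$ as the Moore--Penrose inverse. The same proof then gives the theorem with the left side of \eqref{criterion} replaced by the equality of random vectors $B^TX=B_{PA}^TX$.

\subsection*{Proof of Theorem \ref{thm2}}
\begin{proof}
The residual of the candidate in model \eqref{corrected} is $R_0=R-\Gamma^T\delta_H$, and equations \eqref{score2} say that $\E[R_0X_S^T]=0$ and $\E[R_0\delta_H^T]=0$. By the second of these,
\[
\E[RR^T]-\Sigma=\E[R_0R_0^T]+\Gamma^T\Psi\Gamma-\Sigma=\E[R_0R_0^T]-\Omega .
\]
By the first, the candidate solves the score equations \eqref{score} of model \eqref{corrected}. Theorem \ref{thm1}, in its form for arbitrary square integrable errors, shows that almost surely the right side vanishes exactly when $S=\tPA$ and $B=B_{PA}$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop}}
\begin{proof}
Fix $S$, and form $Q_S$ with $\varepsilon=\varepsilon_Y$ in the case of \eqref{score} and $\varepsilon=\delta_Y$ in the case of \eqref{score2}. By the two proofs above, a failure requires $Q_S=0$ and $V\neq0$. By acyclicity, the vector of all variables is an invertible linear transform of the errors, with entries polynomial in $\theta$. Hence $M$ and $C$ are polynomial in $\theta$, and $M$ is always nonsingular. In particular $V\ne0$ exactly when $\tPA\not\subseteq S$, which we may assume. By \eqref{poly}, $(\det M_{SS})^2Q_S$ is a polynomial in $\theta$. At $\theta=0$ each predictor equals its own error, so $C=0$ and $Q_S=\|V\|^2>0$. The polynomial is therefore nonzero, and its zero set is null.
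\end{proof}

\end{document}
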